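# The Price of Certainty in Sublinear Time ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many entries of an $m\times n$ matrix, $m\le n$, a randomized algorithm must read in expectation to solve a normalized $\ell_1$ minimization problem with $\ell_p$ fit, for fixed $2\le p<\infty$. The result covers accuracies $\epsilon$ from $m^{-1/2}$ to a small constant, noise levels $\delta\le1$, and failure probabilities from $0$ to $1/4$. For $\ell_2$ fit and entries bounded by $\kappa/\sqrt m$, the complexity of algorithms which never err is $n\min\{m,\ \epsilon^{-2}+\kappa/\epsilon+m\delta^2/\epsilon^2\}$, up to logarithms. Thus the bound $n\kappa^2/\epsilon^2$ of Juditsky, Kılınç Karzan and Nemirovski can be improved polynomially, but neither the dependence on $\kappa$ nor the small noise assumption can be removed. The lower bounds are matched, within logarithmic factors, by the operation count of an explicit algorithm.

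## 1 Introduction

The subject of this paper is the cost of being sure that a sublinear time algorithm has returned a correct answer. We study it for the $\ell_1$ minimization problem

$$\mathrm{Opt}=\min_x\{\|x\|_1:\ \|Ax-b\|_p\le\delta\}\qquad[A=[A_1,\dots,A_n]\in\mathbf R^{m\times n},\ m\le n].\tag{1}$$

As in Juditsky, Kılınç Karzan and Nemirovski [7], an *$\epsilon$-solution* is a vector $x$ with $\|x\|_1\le\mathrm{Opt}$ and $\|Ax-b\|_p\le\delta+\epsilon$. We fix $p\in[2,\infty)$, set $q=p/(p-1)$, and consider feasible problems normalized by

$$\max_j\|A_j\|_p\le1,\qquad\max_{i,j}|A_{ij}|\le\kappa m^{-1/p},\qquad\mathrm{Opt}\le1,\qquad0\le\delta\le1.\tag{2}$$

Here $1\le\kappa\le m^{1/p}$. The largest value of $\kappa$ makes the second condition redundant.

The algorithm of [7] never errs, since it stops only when it holds a certificate. For $p=2$ it makes, up to logarithms, $\kappa^2/\epsilon^2$ steps, each reading $O(1)$ rows and columns, provided that $2\sqrt m\,\delta\le\|b\|_2$. A random rotation makes $\kappa$ logarithmic, but requires reading all of $A$. The following result shows how far these guarantees can be improved.

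Let $\mathrm{Compl}(\epsilon,\chi)$ be the minimax expected number of entries of $A$ read by an algorithm which finds an $\epsilon$-solution with probability at least $1-\chi$. Throughout, $c$, $C$ and $\epsilon_0$ are positive constants depending only on $p$; the first two may change from line to line.

**Theorem 1.1** *Consider problems* (1)–(2) *with $m^{-1/2}\le\epsilon\le\epsilon_0$ and $0\le\chi\le1/4$. Let $\Lambda=\ln(1/\chi)$, with $\Lambda=\infty$ when $\chi=0$, and put*

$$\tau=\min\{\kappa,\epsilon^{-1/(p-1)}\},\qquad M=m\min\{1,\delta/\epsilon\}^p,\qquad\sigma=\max\{1,\delta/\epsilon\},$$

$$D(\Lambda)=M^{1/p}\min\{M,\sigma\Lambda\}^{1/q},\qquad N=\min\left\{m,\ \frac1{\epsilon^2}+\min\left[\frac{\tau\Lambda}{\epsilon},\ \frac\kappa\epsilon+D(\Lambda)\right]\right\}.$$

(i) *One has*

$$\frac{c\,nN}{\ln n}\le\mathrm{Compl}(\epsilon,\chi)\le C\,nN\ln(n)\ln(1/\epsilon).$$

*The upper bound also holds for the expected number of arithmetic operations.*

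(ii) *If $\chi=0$ and $\kappa\epsilon\ge n^a$ for a fixed $a>0$, then $\mathrm{Compl}(\epsilon,0)$ equals $n\min\{m,\kappa/\epsilon+M\}$ within factors depending only on $p$ and $a$.*

Let us look at what this says for $\ell_2$ fit, ignoring logarithms of $n$ and $1/\epsilon$. For algorithms which never err,

$$N=\min\left\{m,\ \frac1{\epsilon^2}+\frac\kappa\epsilon+\frac{m\delta^2}{\epsilon^2}\right\}.\tag{3}$$

- **Size of the entries.** The noise assumption of [7] gives $m\delta^2\le1$. Under it, $\kappa^2/\epsilon^2$ can be replaced by $\epsilon^{-2}+\kappa/\epsilon$, and by nothing smaller. In particular, $n\sqrt m/\epsilon$ operations suffice for every $\kappa$, without preprocessing. For $m=n$, $\epsilon=n^{-1/4}$, $\kappa=\sqrt n$ and $\delta=0$, the complexity is $\Theta(n^{7/4})$. The corresponding bound of [7] is $n^2$, while allowing $\chi=1/4$ reduces the complexity to $n^{3/2}$.
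- **Noise.** The last term in (3) overtakes the first exactly at $\delta=m^{-1/2}$, which is the order of the threshold imposed in [7]. Once $\delta\ge\epsilon$, a constant fraction of $A$ must be read (Proposition 3.1).
- **Confidence.** These effects persist for positive $\chi$. When $\delta=0$, $N$ is of order $\epsilon^{-2}+\min\{\Lambda/\epsilon^2,\kappa/\epsilon\}$. When $\delta=\epsilon$ and $\kappa=\sqrt m$, it is of order $\min\{m,\ \Lambda/\epsilon^2,\ \sqrt m/\epsilon+\sqrt{m\Lambda}\}$.

Sublinear time algorithms of this kind originate with Grigoriadis and Khachiyan [6]. Apart from [7], the closest work is that of Clarkson, Hazan and Woodruff [5] on the maximal margin problem, to which (1) with $p=2$ reduces by bisection. They obtain expected time $O((m+n)\epsilon^{-2}\ln(n/\chi))$, with a nearly matching lower bound for constant $\chi$. Their error-free variant makes a full pass over the data, and they prove that error-free approximation of the margin cannot be sublinear. Their sampling algorithm was extended to $p>2$ in [10]. Theorem 1.1 identifies the range in which certainty is nevertheless available in sublinear time, and gives the cost of every intermediate confidence level. Variance reduction [4] and the recent bounds on matrix–vector products [8, 9] concern methods which process the whole matrix.

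We borrow importance sampling with clipping, and the scheme of repeating a search until a verification succeeds, from [5, 10]. Sparsifying a dual vector by sampling is a form of Maurey's method [11]. The lower bounds use the certificate argument of decision tree complexity [3] and the change of measure familiar from bandit problems [1]. The new ingredients are the hard instances of Section 3 and the analysis of the verification in Section 4.3.

Section 2 specifies the model and explains the term $\kappa/\epsilon$ by an example. Section 3 presents the lower bounds, and Section 4 the algorithm. Proofs are collected in the appendix.

## 2 Problems and Goals

### 2.1 The information model

An algorithm knows $b$ and the parameters $m,n,p,\kappa,\delta,\epsilon,\chi$. It reads entries of $A$ one at a time, adaptively and with randomization. On every problem satisfying (2), it must return an $\epsilon$-solution with probability at least $1-\chi$. Its cost is the supremum, over these problems, of the expected number of entries read. The infimum of the costs is $\mathrm{Compl}(\epsilon,\chi)$.

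The lower bounds put no restriction on computation. A row or a column has at most $n$ entries, so these bounds, divided by $n$, also apply to the number of row and column extractions counted in [7]. In operation counts, evaluating an elementary function or drawing a uniform random number costs one operation.

### 2.2 Example: sparse separating hyperplanes

Let $\delta=0$. To certify that $\mathrm{Opt}>R$ is to separate the origin from the points $b\pm RA_j$. A separating vector with $k$ nonzero entries can be checked by reading $k$ rows. This leads to the following geometric statement.

**Proposition 2.1** *Let $m^{-1/2}\le\gamma\le1/4$ and $n\ge2$. Suppose that $a_1,\dots,a_n$ lie in the Euclidean unit ball of $\mathbf R^m$, and that $\langle y,a_j\rangle\ge\gamma$ for all $j$ and some unit vector $y$. Then there is $\hat y$ with $\langle\hat y,a_j\rangle>0$ for all $j$ and with at most*

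$$C\,\frac{\sqrt m}{\gamma}\cdot\frac{\ln n}{\ln(1+\gamma\sqrt m)}$$

*nonzero entries. For the $2m$ points $2\gamma m^{-1/2}\mathbf 1\pm\frac12e_i$, which satisfy the premise, every such $\hat y$ has more than $\sqrt m/(4\gamma)$ nonzero entries.*

Here $\mathbf 1$ is the all-ones vector and $e_i$ are the standard basis vectors. The margin of $\hat y$ may be far smaller than $\gamma$, so there is no conflict with the lower bound of [5]. The loss of margin is harmless when $\delta=0$. When $\delta>0$, it is the source of the last term in (3).

## 3 Lower Complexity Bounds

### 3.1 The setup

In this section the assumptions of Theorem 1.1 are in force. We write $|v|_p=m^{-1/p}\|v\|_p$, let $\mathrm{av}(v)$ be the average of the entries of $v$, and let $\mathbf 1_F$ be the indicator of a set $F$. Note that $|\mathrm{av}(v)|\le|v|_2\le|v|_p$.

Instances are described through $B=m^{1/p}A$ and $\bar b=m^{1/p}b$. The conditions on the matrix become $|B_j|_p\le1$ and $|B_{ij}|\le\kappa$, and the fit becomes $|\bar b-Bx|_p$.

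### 3.2 The cost of confidence

Take an integer $g$ with $1\le g\le\bar g:=\lfloor10^{-6}\tau/\epsilon\rfloor$. For $\epsilon_0\le10^{-6}$ we have $1\le\bar g\le m/4$. Select $g$ disjoint *blocks* of $L=\lfloor m/(4g)\rfloor$ rows each. Let $U$ be their union and $V$ the set of remaining rows, so that $m/8\le|U|\le m/4$. Put

$$h=100\epsilon,\qquad H=gh,\qquad\delta_0=\max\{\delta-\epsilon,0\},\qquad\bar b=\tfrac14\mathbf 1_V+\delta_0\mathbf 1.$$

The *base instance* has the following columns:

- one *reserve column* $\frac14\mathbf 1_V$;
- for every block $\beta$, the *block column* $\frac12\mathbf 1_V+h\mathbf 1_U-2H\mathbf 1_\beta$;
- for every $i\in U$, a *spike column*, equal to the column of the block containing $i$ plus $\frac\kappa4e_i$;
- in all remaining positions, of which there are at least $n/4$, the *plain column* $\frac12\mathbf 1_V-h\mathbf 1_U$.

Given a plain column $j$, a block $\beta$ and a set $F\subset\beta$, the *perturbed instance* is obtained by adding $2H\mathbf 1_{\beta\setminus F}$ to column $j$.

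The sum of the perturbed column and the column of block $\beta$ vanishes on $U\setminus F$. If $F$ is small, what remains on $F$ can be cancelled by spike columns or absorbed by the tolerance $\delta$. This creates a feasible solution of smaller norm than any $\epsilon$-solution of the base instance. To exclude it, an algorithm must inspect many entries in every block of every plain column. Optimizing over $g$ gives the following bound.

**Proposition 3.1** *With $\Lambda'=\max\{1,\Lambda/\ln m\}$,*

$$\mathrm{Compl}(\epsilon,\chi)\ge c\,n\min\left\{m,\ \frac{\tau\Lambda'}\epsilon,\ \frac\kappa\epsilon+D(\Lambda')\right\}.$$

### 3.3 The cost of accuracy

It remains to account for the term $\epsilon^{-2}$. The lower bound of [5] is stated for a different problem and imposes no condition on individual entries. We need one valid for every $\kappa\ge1$ and every $\delta\in[0,1]$.

**Proposition 3.2** *One has $\mathrm{Compl}(\epsilon,\chi)\ge c\,n/(\epsilon^2\ln n)$.*

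In the proof, the columns are divided into types, and each type hides one slightly biased column among unbiased random ones. Every $\epsilon$-solution reveals the hidden column for most types.

## 4 Attaining the Lower Bounds

In this section we assume (2), $0<\epsilon\le\epsilon_0$ and $0\le\chi\le1/4$. In particular, $\|b\|_p\le2$.

### 4.1 The setup

For a trial radius $R\in[0,1]$, let $a_1,\dots,a_{2n}$ be the vectors $b\pm RA_j$. They satisfy $\|a_j\|_p\le3$, and their convex hull is $\{b-Ax:\|x\|_1\le R\}$.

With a vector $y$, $\|y\|_q\le1$, we associate a probability distribution $\pi$ on the rows and, for every $v\in\mathbf R^m$, a function $\xi[v]$ of the row index:

$$\pi_i\ \propto\ |y_i|^q+\frac1m+\left|\frac{b_i}2\right|^p,\qquad\xi_i[v]=\frac{y_iv_i}{\pi_i}.$$

The normalizing sum is at most $3$. Hence $|y_i|\le(3\pi_i)^{1/q}$, that is, $|y_i|/\pi_i\le3(3\pi_i)^{-1/p}$. Writing $\mathbf E_\pi f=\sum_i\pi_if_i$, we get

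$$\mathbf E_\pi\xi[v]=\langle y,v\rangle,\qquad\mathbf E_\pi|\xi[v]|^p\le(3\|v\|_p)^p,\qquad|\xi_i[v]|\le3m^{1/p}|v_i|,\qquad|\xi_i[b]|\le6.\tag{4}$$

We denote by $[t]_\theta$ the projection of a real $t$ onto $[-\theta,\theta]$.

### 4.2 The search routine

The search is a variant of the methods of [5, 10]. Given a stepsize $\eta$, at steps $t=1,\dots,T$ we set

$$y_t=\mathop{\rm argmax}_{\|y\|_q\le1}\Big\{\eta\sum_{s<t}\langle y,a_{j_s}\rangle-\tfrac{p-1}2\|y\|_q^2\Big\},\qquad w_t(j)\ \propto\ \exp\Big\{-\eta\sum_{s<t}g_s(j)\Big\}.$$

We draw $j_t$ from the distribution $w_t$, draw a row $i_t$ from the distribution associated with $y_t$, and put $g_t(j)=[\xi_{i_t}[a_j]]_{1/\eta}$, where $\xi$ is also built from $y_t$.

The routine returns $y=T^{-1}\sum_ty_t$ and the vector $x$, $\|x\|_1\le R$, given by averaging the chosen signed vertices, so that $b-Ax=T^{-1}\sum_ta_{j_t}$. This residual is known exactly. A step reads one row and one column. Since $y_t$ has a closed form, it costs $O(n)$ operations.

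**Proposition 4.1** *For suitable $\eta=c\epsilon$ and $T\le C\epsilon^{-2}\ln(n/\epsilon)$, with probability at least $1-\epsilon/100$,*

$$\|b-Ax\|_p-\min_j\langle y,a_j\rangle\le\epsilon/4.\tag{5}$$

### 4.3 Verifying a lower bound on Opt

The test receives $R$ and a vector $y$ with $\|y\|_q=1$. Its purpose is to confirm that $R<\mathrm{Opt}$. Let

$$y^*_i=\mathrm{sign}(y_i)|y_i|^{q-1},\qquad v_j=a_j-\delta y^*,$$

so that $\|y^*\|_p=\langle y,y^*\rangle=1$. Given parameters $k$ and $\theta$, we act as follows.

**A.** Include each row $i$ in a set $I$, independently, with probability $P_i=\min\{1,k\pi_i\}$. Reject if $|I|>10k$.

**B.** Otherwise read the rows in $I$. With $\widehat{\mathbf E}f=\sum_{i\in I}\pi_if_i/P_i$, accept if and only if

$$\widehat{\mathbf E}\,[\xi[v_j]]_\theta\ge\epsilon/4\qquad\text{for all }j\le2n.$$

Let $C_1=C_1(p)$ be large enough. Of the following two settings, we use the one with the smaller $k$:

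$$\begin{array}{lll}(a)&\theta=2304\,\tau,&k=C_1\left[\dfrac{\ln n}{\epsilon^2}+\dfrac{\tau\Lambda}\epsilon\right];\\[3mm](b)&\theta=12\kappa,&k=C_1\left[\dfrac{\ln n}{\epsilon^2}+\dfrac{\kappa\ln n}{\epsilon\ln(e+\kappa\epsilon)}+D(\Lambda)\right].\end{array}\tag{6}$$

**Proposition 4.2** (i) *If $\min_j\langle y,a_j\rangle\ge\delta+\epsilon/2$, the test accepts with probability at least $4/5$.*

(ii) *If $R\ge\mathrm{Opt}$, then for every $y$ the test accepts with probability at most $\chi^2$. When $\chi=0$, it never accepts in this case.*

The verification in [5] estimates every inner product with high confidence. The test above does not attempt this. If $R\ge\mathrm{Opt}$, a false acceptance forces a large sampling error on one fixed convex combination of the $v_j$, namely the one given by a feasible solution. The size of that combination is controlled by $\delta$.

### 4.4 The algorithm

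The algorithm makes independent *attempts* until one of them returns a vector. An attempt consists of three stages.

1. Set $R_-=0$ and $R_+=1$, and run the search with $R=1$. If $\|b-Ax\|_p>\delta+3\epsilon/4$, abandon the attempt. Otherwise store $x$.
2. While $R_+-R_->\epsilon/4$, run the search at the midpoint $R$. If $\|b-Ax\|_p\le\delta+3\epsilon/4$, set $R_+=R$ and store $x$. Otherwise set $R_-=R$ and store $y$.
3. Let $x$ and $y$ be the last stored vectors, and put $\hat x=(R_-/R_+)x$. Return $\hat x$ if $R_-=0$, or if $y\ne0$ and the test accepts $(R_-,y/\|y\|_q)$. Otherwise abandon the attempt.

**Theorem 4.1** *The algorithm terminates with probability $1$ and returns an $\epsilon$-solution with probability at least $1-\chi$. With $k$ the smaller value in* (6), *the expected numbers of entries read and of operations are at most*

$$C\,n\left[\epsilon^{-2}\ln(n/\epsilon)\ln(1/\epsilon)+\min\{k,m\}\right].\tag{7}$$

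**Remark 4.1** The method of [7] needs no upper bound on $\mathrm{Opt}$. For $\chi=0$ we can also do without it, provided that $\mathrm{Opt}\ge\max\{\delta,\epsilon/\epsilon_0\}$. For $j=0,1,\dots$, divide $b,\delta,\epsilon$ by the guess $2^j\max\{\delta,\epsilon/\epsilon_0,\|b\|_p/2\}$ and make three attempts.

Correctness of a returned vector uses $\mathrm{Opt}\le1$ only through $\|b\|_p\le2$, which holds for every guess. Once the guess reaches $\mathrm{Opt}$, we pass to the next one with probability at most $1/64$ (see Section A.5). An attempt costs at most $Cn[\epsilon^{-2}\ln(n/\epsilon)\ln(1/\epsilon)+\kappa\epsilon^{-1}\ln n+M]$, and this bound grows at most sixteenfold per guess. Summing over guesses, with $\nu=\epsilon/\mathrm{Opt}$, the expected cost is at most $Cn[\nu^{-2}+\kappa/\nu+M]\ln(n/\nu)\ln(1/\nu)$.

## A Appendix: Proofs

### A.1 Proof of Proposition 3.1

**1⁰. All the instances satisfy (2).** Since $h\le H$ and $2H=200g\epsilon\le\kappa$, all entries have modulus at most $\kappa$. Since $g\le10^{-6}\epsilon^{-q}$ and $q\le2$, every column has $|\cdot|_p$-norm at most

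$$\tfrac12+2Hg^{-1/p}+\tfrac14\kappa m^{-1/p}\le\tfrac12+200\epsilon g^{1/q}+\tfrac14\le1.$$

Unit weight on the reserve column gives the residual $\delta_0\mathbf 1$, so $\mathrm{Opt}\le1$.

**2⁰. Every $\epsilon$-solution of the base instance has $\|x\|_1>1/2$.** Plain and block columns have average $\frac12\mathrm{av}(\mathbf 1_V)-h|U|/m$. A spike adds $\kappa/(4m)\le\epsilon/4$ to the average. Thus all columns, the reserve one included, have averages in $[0,\ \frac12\mathrm{av}(\mathbf 1_V)-h/16]$. If $\|x\|_1\le1/2$, then

$$|\bar b-Bx|_p\ge\mathrm{av}(\bar b-Bx)\ge\delta_0+h/32>\delta+\epsilon.$$

**3⁰. For small $F$, the perturbed instance has $\mathrm{Opt}\le1/2$.** Split $F$ into $F_1$ and $F_2$, with $|F_1|\le\kappa/(8H)$. Put weight $1/4$ on the perturbed column, weight $2H/\kappa$ on the spike column of each $i\in F_1$, and weight $1/4-2H|F_1|/\kappa$ on the column of block $\beta$. Then $\|x\|_1=1/2$ and

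$$\bar b-Bx=\delta_0\mathbf 1+\tfrac H2\mathbf 1_{F_2}.$$

This $x$ is feasible when

$$\frac{|F_2|}m\left[(\delta_0+H/2)^p-\delta_0^p\right]\le\delta^p-\delta_0^p.$$

The right hand side is at least $\delta^{p-1}\min\{\delta,\epsilon\}=\epsilon^p\sigma^{p-1}M/m$. The bracket is at most $pH(\delta+H)^{p-1}\le Cg\epsilon^p\max\{\sigma,g\}^{p-1}$. It therefore suffices that $|F_2|\le cG(g)/g$, where

$$G(g)=M\min\{1,\sigma/g\}^{p-1}.$$

Consequently $\mathrm{Opt}\le1/2$ whenever $|F|\le f:=\lfloor\kappa/(8H)\rfloor+\lfloor cG(g)/g\rfloor$. Note that $g(f+1)\ge c\,[\kappa/\epsilon+G(g)]$.

**4⁰. Counting the entries read.** Put $\ell=\min\{f,L,\lfloor\Lambda/(3\ln m)\rfloor\}$. Run an admissible algorithm on the base instance, and fix a plain column $j$ and a block $\beta$. We claim that the expected number of entries read in $\beta\times\{j\}$ exceeds $(\ell+1)/4$.

Suppose not. By Markov's inequality and 2⁰, with probability at least $1/2$ the algorithm reads at most $\ell$ of these entries and returns a vector of norm greater than $1/2$. There are at most $m^\ell$ subsets of $\beta$ of size $\ell$. Hence for one of them, $F$, with probability at least $m^{-\ell}/2$ the algorithm returns such a vector without reading any entry in $(\beta\setminus F)\times\{j\}$.

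With the same random choices, it behaves identically on the instance perturbed by $(j,\beta,F)$. By 3⁰, its answer there is wrong. For $\chi=0$ this is a contradiction. For $0<\chi\le1/4$ it is also one, because $m^{-\ell}/2\ge\chi^{1/3}/2>\chi$. This proves the claim.

Summing over $j$ and $\beta$, we get

$$\mathrm{Compl}(\epsilon,\chi)\ge\frac{ng(\ell+1)}{16}\ge c\,n\min\{m,\ g\Lambda',\ \kappa/\epsilon+G(g)\}.\tag{8}$$

**5⁰. Choosing $g$.** With $g=\bar g$, (8) gives the lower bound $cn\min\{m,\tau\Lambda'/\epsilon,\kappa/\epsilon\}$.

Next, let $D'=D(\Lambda')$ and take $g=\min\{\bar g,\max\{1,\lceil D'/\Lambda'\rceil\}\}$. Then $g\Lambda'\ge\min\{\bar g\Lambda',D'\}$. If $g=1$, then $G(g)=M\ge D'$. If $g>1$, then

$$g\le2D'/\Lambda'\le2\sigma\,\big(M/(\sigma\Lambda')\big)^{1/p},$$

whence $G(g)\ge2^{1-p}M\min\{1,\sigma\Lambda'/M\}^{1/q}=2^{1-p}D'$. So (8) also gives the lower bound $cn\min\{m,\tau\Lambda'/\epsilon,D'\}$. The larger of the two bounds proves the proposition. □

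### A.2 Proof of Proposition 3.2

**1⁰. Parameters.** Let $\alpha=0.01$, and let $\rho=\rho(p)$ be a small positive constant, with $\epsilon_0\le\rho$. The constants $C$ in 3⁰ and 4⁰ do not depend on $\rho$. Let $K$ be the largest power of two not exceeding $\rho^2/\epsilon^2$, and put $\Delta=2000\sqrt{\ln(n)/K}$.

If $\Delta>1/2$, the required bound is at most of order $n$ and follows from Proposition 3.1. So assume $\Delta\le1/2$. In this proof we set

$$d=\frac{\rho\Delta}{1600},\qquad\delta_0=\max\{\delta-d,0\},\qquad\omega^2=\delta^2-\delta_0^2,\qquad J=\min\{K/2,\lfloor\rho/\omega^2\rfloor\},$$

with $J=K/2$ when $\omega=0$. Then $d\ge\epsilon$. Also $\omega^2\le2d\le\rho$, so $J\ge1$. Since $K\le\rho^2m$, the number $S=\lfloor n/(2J)\rfloor$ is at least $4$.

**2⁰. The random instance.** For $u,v\in\mathbf R^K$, let $[u;v]\in\mathbf R^m$ consist of $\lfloor m/(2K)\rfloor$ copies of $u$, as many copies of $v$, and zeros. Each of the two parts occupies a fraction $\mu\in[1/4,1/2]$ of the rows. Let $W_0=\mathbf 1,W_1,\dots,W_{K-1}$ be the columns of a Hadamard matrix of order $K$. The columns of $B$ are:

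- $[0;\rho\Delta\mathbf 1]$, and $[0;W_l]$ for $1\le l<K$;
- for each *type* $l=1,\dots,J$, $S$ columns of the form $[W_l;\rho\zeta_j]$ with $\zeta_j\in\{\pm1\}^K$;
- zero columns in the remaining positions.

Independently in each type, one column is chosen uniformly and called *hidden*. Given these choices, all entries of the $\zeta_j$ are independent, with mean $\Delta$ in hidden columns and mean $0$ in the others. The right hand side is the deterministic vector

$$\bar b=\delta_0\mathbf 1+\tfrac12\Big[J^{-1}\textstyle\sum_{l=1}^JW_l;\ \rho\Delta\mathbf 1\Big].$$

Let $\bar\zeta$ be the mean of the $J$ hidden vectors $\zeta_j$, and let $w=\bar\zeta-\mathrm{av}(\bar\zeta)\mathbf 1$. Consider the event

$$\mathcal E:\qquad\text{every }\mathrm{av}(\zeta_j)\text{ is within }\alpha\Delta\text{ of its mean }(\Delta\text{ or }0),\quad\text{and}\quad K^{-1/p}\|w\|_p\le C/\sqrt J.$$

By Hoeffding's inequality, the first condition fails with probability at most $2n^{-199}$. The same inequality shows that each entry of $\bar\zeta-\Delta\mathbf 1$ has $p$-th absolute moment at most $CJ^{-p/2}$, and centering at most doubles the norm. By Markov's inequality, $\mathrm{Prob}(\mathcal E)\ge0.99$ for a suitable $C$.

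**3⁰. On $\mathcal E$, one has $2\,\mathrm{Opt}\le1+2\alpha$.** Write $z=2x$. Let $z$ equal $1/J$ on the hidden columns, and give the column $[0;\rho\Delta\mathbf 1]$ the coefficient $1-\mathrm{av}(\bar\zeta)/\Delta$, whose modulus is at most $\alpha$. The residual is $\delta_0\mathbf 1-\frac12[0;\rho w]$.

If $J=K/2$, cancel $\rho w$ using the columns $[0;W_l]$. By Parseval's identity and the Cauchy–Schwarz inequality, this adds at most $\rho\|w\|_2\le C\rho\le\alpha$ to $\|z\|_1$. The residual becomes $\delta_0\mathbf 1$.

Otherwise $J\ge\rho/(2\omega^2)$. The $(p-1)$-smoothness of $\frac12|\cdot|_p^2$ gives $|\delta_0\mathbf 1+v|_p^2\le\delta_0^2+(p-1)|v|_p^2$ whenever $\mathrm{av}(v)=0$. The squared norm of the residual is therefore at most $\delta_0^2+C\rho\omega^2\le\delta^2$.

In both cases $x$ is feasible. All entries of $B$ have modulus at most $1$, so (2) holds on $\mathcal E$.

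**4⁰. On $\mathcal E$, an $\epsilon$-solution reveals most hidden columns.** Let $x$ be an $\epsilon$-solution, $z=2x$, and $r=\bar b-Bx-\delta_0\mathbf 1$. Then $\|z\|_1\le1+2\alpha$. Denoting by $z_0$ the coefficient of $[0;\rho\Delta\mathbf 1]$, we have

$$\mathrm{av}(r)=\frac{\mu\rho}2\Big[\Delta-\Delta z_0-\sum_jz_j\,\mathrm{av}(\zeta_j)\Big],\qquad\mathrm{av}(r)\le\delta+\epsilon-\delta_0\le2d.\tag{9}$$

The first relation implies $|\mathrm{av}(r)|\le\rho\Delta$. Expanding $|\delta_0\mathbf 1+r|_2^2\le(\delta+\epsilon)^2$ yields

$$|r|_2^2\le\omega^2+2\delta\epsilon+\epsilon^2+2\delta_0\rho\Delta\le C(\omega^2+\epsilon^2).$$

The last step holds because $\omega=\delta$ when $\delta_0=0$, while $\omega^2\ge d\delta$ when $\delta_0>0$.

Let $t_l$ be the sum of the $z_j$ over the columns of type $l$. Orthogonality of the $W_l$ gives $|r|_2^2\ge\frac\mu4\sum_l(t_l-1/J)^2$. Since $J\omega^2\le\rho$ and $J\epsilon^2\le\rho^2$, it follows that

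$$\sum_l|t_l-1/J|\le4\sqrt J\,|r|_2\le C\sqrt\rho\le\alpha.\tag{10}$$

Thus $\sum_lt_l\ge1-\alpha$, and so $|z_0|\le3\alpha$. By (9), the bracket there is at most $16d/\rho=\alpha\Delta$. Hence the sum of the $z_j$ over hidden columns is at least $1-4\alpha-\alpha(1+2\alpha)\ge1-6\alpha$. All other coordinates of $z$ therefore have total modulus at most $8\alpha$.

In each type, guess that the hidden column is one with the largest $|z_j|$. If the guess for type $l$ is wrong, the non-hidden columns of this type carry total modulus at least $|t_l|/2$. So the sum of $|t_l|$ over wrongly guessed types is at most $16\alpha$. By (10), at most $17\alpha J$ guesses are wrong.

**5⁰. Change of measure.** Consider an admissible algorithm of cost $Q$. Averaged over $l$, the guess for type $l$ is correct with probability at least $0.99\cdot0.75\cdot0.83>0.61$. Also averaged over $l$, the probability that $\mathcal E$ occurs and more than $Q_0=20Q/J$ entries of type $l$ are read is at most $0.05$. Hence for some $l$ the guess is correct with probability at least $0.56$, even if we abort the algorithm whenever it tries to exceed $Q_0$ reads of type $l$.

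For this truncated algorithm, let $\mathbf P_j$ be the law of the run when column $j$ of type $l$ is hidden. Let $\mathbf P_0$ be the law when all columns of this type are unbiased. A run which aborts or does not terminate makes no guess.

Let $n_j$ be the expected number of reads in column $j$ under $\mathbf P_0$, so that $\sum_jn_j\le Q_0$. By the chain rule,

$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_j)\le-\tfrac12n_j\ln(1-\Delta^2)\le n_j\Delta^2.$$

Pinsker's and Jensen's inequalities now give

$$0.56\le\frac1S\sum_j\mathbf P_j\{\text{the guess is }j\}\le\frac1S+\sqrt{\frac{Q_0\Delta^2}{2S}}.$$

Since $S\ge4$, we get $Q_0\Delta^2\ge S/6$. Therefore $Q\ge JS/(120\Delta^2)\ge c\,n/(\epsilon^2\ln n)$. □

### A.3 Proof of Proposition 4.1

Take $\eta\le1/3$. The function $\frac{p-1}2\|\cdot\|_q^2$ is $1$-strongly convex with respect to $\|\cdot\|_q$, and $|\eta g_t(j)|\le1$. The standard regret bounds for the regularized leader and for exponential weights (see [12]) read

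$$\Big\|\sum_ta_{j_t}\Big\|_p\le\sum_t\langle y_t,a_{j_t}\rangle+\frac p\eta+9\eta T,$$

$$\sum_t\langle w_t,g_t\rangle\le\min_j\sum_tg_t(j)+\frac{\ln(2n)}\eta+\eta\sum_t\langle w_t,g_t^2\rangle.$$

Let $\mathbf E_t$ denote expectation given the history before step $t$. By (4),

$$\mathbf E_t\,g_t(j)^2\le81,\qquad|\mathbf E_t\,g_t(j)-\langle y_t,a_j\rangle|\le81\eta.$$

If an adapted sequence satisfies $|\eta X_t|\le1$ and $\mathbf E_tX_t^2\le81$, then $\mathbf E_te^{\eta X_t}\le\exp\{\eta\mathbf E_tX_t+81\eta^2\}$. By Markov's inequality, with probability at least $1-\varphi$,

$$\sum_t(X_t-\mathbf E_tX_t)\le81\eta T+\ln(1/\varphi)/\eta.$$

Apply this with $\varphi=\epsilon/(100(2n+3))$ to the $2n$ sequences $g_t(j)$, and to $-\langle w_t,g_t\rangle$, $\eta\langle w_t,g_t^2\rangle$ and $\langle y_t,a_{j_t}\rangle$. For $X_t=\eta\langle w_t,g_t^2\rangle$, note that $X_t^2\le\langle w_t,g_t^2\rangle$ and $\mathbf E_tX_t\le81\eta$. With probability at least $1-\epsilon/100$ we obtain

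$$\Big\|\sum_ta_{j_t}\Big\|_p\lesssim\sum_t\langle y_t,a_{j_t}\rangle\lesssim\sum_{t,j}w_t(j)\langle y_t,a_j\rangle\lesssim\sum_t\langle w_t,g_t\rangle\lesssim\min_j\sum_tg_t(j)\lesssim\min_j\sum_t\langle y_t,a_j\rangle,$$

where each $\lesssim$ hides an additive term $C[\eta T+\ln(n/\epsilon)/\eta]$. Dividing by $T$, and taking $\eta/\epsilon$ small and then $T\epsilon^2/\ln(n/\epsilon)$ large, gives (5). □

### A.4 Proof of Proposition 4.2

The constants $c$ and $C$ in this proof do not depend on $C_1$.

**1⁰. Concentration and bias.** For any function $f$ of the row index,

$$\widehat{\mathbf E}f-\mathbf E_\pi f=\frac1k\sum_{i:\,P_i<1}(1_{\{i\in I\}}-P_i)f_i.\tag{11}$$

If $|f|\le u$ and $\mathbf E_\pi f^2\le v$, this is a sum of independent centered terms, bounded by $u/k$, with total variance at most $v/k$. Bennett's inequality [2], together with $(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$, gives for either sign and $t>0$

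$$\mathrm{Prob}\{\pm(\widehat{\mathbf E}f-\mathbf E_\pi f)\ge t\}\le\exp\Big\{-\frac{kt}{2u}\ln\Big(1+\frac{ut}v\Big)\Big\}\le\exp\Big\{-\frac{kt^2}{2(v+ut)}\Big\}.\tag{12}$$

We have $\|v_j\|_p\le4$ and $|\xi_i[y^*]|=|y_i|^q/\pi_i\le3$. By (4), $|\xi[v_j]|\le12\kappa$ and $\mathbf E_\pi|\xi[v_j]|^p\le12^p$. Thus nothing is clipped in setting $(b)$, nor in setting $(a)$ when $\tau=\kappa$. In the remaining case, $12^p/\theta^{p-1}=12\epsilon/192^{p-1}\le\epsilon/16$. So in all cases

$$\mathbf E_\pi\big|\xi[v_j]-[\xi[v_j]]_\theta\big|\le\epsilon/16.\tag{13}$$

**2⁰. Proof of (i).** Since $\mathbf E|I|\le k$, step A rejects with probability at most $1/10$. By (13), $\mathbf E_\pi[\xi[v_j]]_\theta\ge7\epsilon/16$. Applying (12) with $t=\epsilon/8$, $u=\theta$ and $v=144$, some inequality of step B fails with probability at most

$$2n\exp\Big\{-\frac{k\epsilon}{16\theta}\ln\Big(1+\frac{\theta\epsilon}{1152}\Big)\Big\}.$$

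If $\theta\epsilon\le2304$, which always holds in setting $(a)$, the exponent is at most $-ck\epsilon^2$. Otherwise it is at most $-ck\epsilon\kappa^{-1}\ln(e+\kappa\epsilon)$. By (6), the probability is at most $1/10$ when $C_1$ is large.

**3⁰. A feasible residual.** From now on $R\ge\mathrm{Opt}$. There are convex weights $\lambda_j$, independent of $I$, such that $r=\sum_j\lambda_jv_j$ satisfies $\|\delta y^*+r\|_p\le\delta$. Put $s=-\langle y,r\rangle$. Then $s\ge0$ by Hölder's inequality. We claim that

$$\|r\|_p\le2\delta,\qquad\|r\|_p^p\le C\delta^{p-1}s,\qquad\mathbf E_\pi\xi[r]^2\le C\delta s.\tag{14}$$

The first relation is clear, and it settles the case $\delta=0$. For $\delta>0$ we use the scalar inequality

$$|a+z|^p\ge|a|^p+p|a|^{p-2}az+c\,(|a|^{p-2}z^2+|z|^p).$$

By homogeneity and continuity it suffices to verify it for $a=1$. There, the ratio $(|1+z|^p-1-pz)/(z^2+|z|^p)$ is continuous and positive for $z\ne0$, with positive limits at $0$ and $\pm\infty$.

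Summing the inequality over $i$, with $a=\delta y_i^*$ and $z=r_i$, gives

$$\delta^{p-2}\sum_i|y_i^*|^{p-2}r_i^2+\|r\|_p^p\le C\delta^{p-1}s.$$

For $y_i\ne0$ we have $y_i^2/\pi_i\le3|y_i|^{2-q}=3|y_i^*|^{p-2}$, and (14) follows.

**4⁰. Proof of (ii) in setting $(a)$.** Let $Z=\sum_j\lambda_j[\xi[v_j]]_\theta$. Then $|Z|\le\theta$, and (13) gives $\mathbf E_\pi|Z-\xi[r]|\le\epsilon/16$. Distinguishing whether or not $|\xi[r]|\ge|Z|/2$, we see that pointwise

$$Z^2\le4\xi[r]^2+2\theta|Z-\xi[r]|.$$

Since $\delta\le1\le\theta$, (14) yields $\mathbf E_\pi Z^2\le C\theta(s+\epsilon)$.

Acceptance implies $\widehat{\mathbf E}Z\ge\epsilon/4\ge\mathbf E_\pi Z+s+\epsilon/8$. By (12), its probability is at most $\exp\{-ck\epsilon/\theta\}$, which is at most $e^{-2\Lambda}$ for large $C_1$.

**5⁰. Proof of (ii) in setting $(b)$.** Nothing is clipped, so acceptance implies

$$\widehat{\mathbf E}\xi[r]-\mathbf E_\pi\xi[r]\ge t:=s+\epsilon/4.\tag{15}$$

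By (14), we have both $\|r\|_p\le8(\delta/\epsilon)t$ and $\|r\|_p\le C(\delta/\epsilon)^{1/q}t$. Use the first when $\delta\le\epsilon$ and the second otherwise. Together with the last relation in (14), this gives

$$m^{1/p}\|r\|_p\le CM^{1/p}\sigma^{1/q}t,\qquad\mathbf E_\pi\xi[r]^2\le C\sigma t^2.\tag{16}$$

*Suppose first that $\sigma\Lambda\ge M$.* This includes $\chi=0$. Here $k\ge C_1M$. If $\delta\ge\epsilon$, then $k\ge3m$, all $P_i$ equal $1$, and (15) is impossible.

If $\delta<\epsilon$, then $\sigma=1$. When step A does not reject,

$$\sum_i|1_{\{i\in I\}}-P_i|^q\le|I|+\sum_iP_i\le11k.$$

By (4), (11) and Hölder's inequality, the left hand side of (15) is at most

$$3k^{-1}(11k)^{1/q}m^{1/p}\|r\|_p\le C(M/k)^{1/p}t<t.$$

So the test never accepts.

*Suppose now that $\sigma\Lambda<M$.* Then $D:=D(\Lambda)=M^{1/p}(\sigma\Lambda)^{1/q}\ge\sigma\Lambda$, and $k\ge C_1D$. Call a row *large* if $|r_i|>\|r\|_p\Lambda^{-1/p}$. The sum of $|r_i|$ over large rows is at most $\|r\|_p\Lambda^{1/q}$. By (4), (11) and (16), these rows contribute at most $CDt/k\le t/2$ to the left hand side of (15), for every $I$.

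Let $f$ equal $\xi[r]$ on the other rows and zero on the large ones. By (4) and (16),

$$|f|\le3m^{1/p}\|r\|_p\Lambda^{-1/p}\le CDt/\Lambda,\qquad\mathbf E_\pi f^2\le CDt^2/\Lambda.$$

By (12), the probability that $\widehat{\mathbf E}f-\mathbf E_\pi f\ge t/2$ is at most $\exp\{-ck\Lambda/D\}\le e^{-2\Lambda}$. □

### A.5 Proofs of Theorems 4.1 and 1.1

**1⁰. Correctness.** In stage 3, $\|x\|_1\le R_+$. Hence $\|\hat x\|_1\le R_-$ and $\|x-\hat x\|_1\le R_+-R_-\le\epsilon/4$, so that $\|A\hat x-b\|_p\le\delta+\epsilon$ always. A returned vector can therefore be wrong only if $R_->\mathrm{Opt}$ and the test accepts. By Proposition 4.2(ii), an attempt returns a wrong vector with probability at most $\chi^2$.

**2⁰. Termination and cost.** An attempt makes at most $4+\log_2(1/\epsilon)\le5/\epsilon$ searches. With probability at least $19/20$, all of them satisfy (5).

On this event, stage 1 does not abandon the attempt, because $\mathrm{Opt}\le1$ implies $\min_j\langle y,a_j\rangle\le\delta$ at $R=1$. Moreover, if $R_->0$, the stored $y$ satisfies $\min_j\langle y,a_j\rangle\ge\delta+\epsilon/2$ at $R=R_-$, and normalizing $y$ preserves this inequality. By Proposition 4.2(i), an attempt returns a vector with probability at least $\frac{19}{20}\cdot\frac45>\frac34$.

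The expected number of attempts is thus at most $4/3$, and the probability of error is at most $\frac43\chi^2\le\chi$. The test reads at most $\min\{10k,m\}$ rows and spends $O(n)$ operations on each, plus $O(n)$ on setup. This proves Theorem 4.1.

**3⁰. Theorem 1.1.** When $\epsilon\ge m^{-1/2}$, we have $\ln(n/\epsilon)\le2\ln n$, and (6)–(7) give the upper bound in (i). For the lower bound, note that $\Lambda'\ge\Lambda/\ln n$ and $D(\Lambda')\ge D(\Lambda)/\ln n$, and average the bounds of Propositions 3.1 and 3.2.

The lower bound in (ii) is Proposition 3.1 with $\Lambda=\infty$. If $\kappa\epsilon\ge n^a$, then $\ln n/\ln(e+\kappa\epsilon)\le1/a$ and $\epsilon^{-2}\ln^2n\le(\kappa/\epsilon)\,n^{-a}\ln^2n$. So (6)–(7) give the upper bound in (ii). □

### A.6 Proof of Proposition 2.1

Use the sampling of Sections 4.1 and 4.3 with $p=2$ and $b=0$. Put $\hat y_i=y_i/P_i$ for $i\in I$ and $\hat y_i=0$ otherwise, so that $\langle\hat y,a_j\rangle=\widehat{\mathbf E}\xi[a_j]$. By (4), we may apply (12) with $u=3\sqrt m$, $v=9$ and $t=\gamma/2$. Since $\gamma\sqrt m\ge1$, the choice $k=C\sqrt m\ln(n)/(\gamma\ln(1+\gamma\sqrt m))$ makes all $\langle\hat y,a_j\rangle$ at least $\gamma/2$ with probability at least $1/2$. Also $|I|\le10k$ with probability at least $9/10$. The first claim follows.

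The points in the second claim have norm at most $1$, and their inner products with $m^{-1/2}\mathbf 1$ are at least $\gamma$. If $\hat y$ has $k$ nonzero entries and is positive on all of them, then

$$\tfrac12\|\hat y\|_\infty<2\gamma m^{-1/2}\sum_i\hat y_i\le2\gamma m^{-1/2}k\|\hat y\|_\infty.$$

Hence $k>\sqrt m/(4\gamma)$. □

## References

[1] Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E., "The nonstochastic multiarmed bandit problem" – *SIAM J. Comput.*, **32** (2002), 48–77.

[2] Boucheron, S., Lugosi, G., Massart, P., *Concentration Inequalities*, Oxford University Press (2013).

[3] Buhrman, H., de Wolf, R., "Complexity measures and decision tree complexity: a survey" – *Theoret. Comput. Sci.*, **288** (2002), 21–43.

[4] Carmon, Y., Jin, Y., Sidford, A., Tian, K., "Variance reduction for matrix games" (2019), arXiv:1907.02056.

[5] Clarkson, K.L., Hazan, E., Woodruff, D.P., "Sublinear optimization for machine learning" – *J. ACM*, **59:5** (2012); arXiv:1010.4408.

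[6] Grigoriadis, M.D., Khachiyan, L.G., "A sublinear-time randomized approximation algorithm for matrix games" – *Oper. Res. Lett.*, **18** (1995), 53–58.

[7] Juditsky, A., Kılınç Karzan, F., Nemirovski, A., "ℓ₁ minimization via randomized first order algorithms", preprint, June 5, 2011.

[8] Karmarkar, I., O'Carroll, L., Sidford, A., "Solving matrix games with near-optimal matvec complexity" (2026), arXiv:2601.02347.

[9] Kornowski, G., Shamir, O., "The oracle complexity of simplex-based matrix games", arXiv:2412.06990.

[10] Li, T., Wang, C., Chakrabarti, S., Wu, X., "Sublinear classical and quantum algorithms for general matrix games" – *Proc. AAAI* (2021).

[11] Pisier, G., "Remarques sur un résultat non publié de B. Maurey" – *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–1981).

[12] Shalev-Shwartz, S., "Online learning and online convex optimization" – *Found. Trends Mach. Learn.*, **4** (2012), 107–194.
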